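\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corr}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{note}[thm]{Note}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ham}{\mathfrak{H}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\title[Energy boundary ports of nonlinear reciprocal operators]{Lower Bounds on the Number of Energy Boundary Ports of Nonlinear Reciprocal Operators}
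\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear maximally reciprocal differential operator on an interval, with boundary form of rank $2p$, defines a Stokes-Lagrange subspace with $2p$ pairs of energy port variables. We determine how far this count extends to nonlinear constitutive relations derived from a smooth energy density in $n$ fields and their first derivatives. Let $2p$ be the largest rank of the boundary form of a linearization. If the density is convex, $2p$ pairs still suffice. Without convexity, the count of $2n$ pairs given by integration by parts cannot be improved. For every $n$ we give a nonnegative polynomial density with $p=1$ that needs $2n$ pairs on every neighbourhood of the rest state. For $2\le p<n$ we give a nonnegative density of constant rank $2p$, quadratic outside a compact set of field values, that needs $2n$ globally defined pairs. These bounds hold for all smooth port variables and Hamiltonians, local or not, that satisfy the energy balance along arbitrary paths of states. Whenever $p<n$, the examples therefore have no Stokes-Lagrange submanifold on these domains.
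\end{abstract}

\maketitle

\section{Introduction}

Boundary port-Hamiltonian systems are models of distributed parameter systems that exchange energy with their surroundings. In the original formulation \cite{SM02,LZM05}, the exchange is carried by the power port variables of a Stokes-Dirac structure. When the energy involves spatial derivatives, or is given implicitly by a differential relation, the constitutive relations produce boundary terms of their own. Maschke and van der Schaft \cite{MS23} have organized these terms for linear relations on an interval. Integration by parts leaves a skew-symmetric boundary form of some rank $2p$, whose factorization gives $p$ pairs of \emph{energy boundary port variables} at each end. With these $2p$ pairs the relation becomes a Lagrangian subspace, the \emph{Stokes-Lagrange subspace}, and it has a Hamiltonian that satisfies an energy balance. The linear theory has since been developed on higher-dimensional domains \cite{BHLM24} and by means of boundary triplets \cite{GPPS25}. Nonlinear Lagrangian submanifolds have been used for finite-dimensional systems \cite{SM20,MeS26}.

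The concluding section of \cite{MS23} anticipates that much of the theory carries over to \emph{nonlinear} reciprocal operators, once the boundary operators are defined more generally. Boundary ports for nonlinear field theories are indeed available, see e.g.\ \cite{SS18,GRY25}. For an energy density in $n$ fields and their first derivatives, integration by parts gives $n$ pairs at each end. However, $n$ may be much larger than the number $p$ required by the linearizations, and a relation with more than $2p$ pairs is never Lagrangian. A nonlinear version of the Stokes-Lagrange subspace thus depends on the removal of the excess ports.

We shall show that the excess ports can all be removed if the density is convex, and that in general none of them can. More precisely, we construct three families of nonnegative densities. The first is polynomial, has any prescribed $p$ with $1\le p\le n$, and needs $2n$ pairs on every neighbourhood of the rest state (Theorem \ref{thm:local}). The rank of its boundary form is not constant when $p<n$. The second has constant rank $2p$, with $2\le p<n$, and coincides with a linear model outside a compact set of field values. It needs $2n$ globally defined pairs (Theorem \ref{thm:global}). The third is both polynomial and of constant rank, with $p=2$ and $n\ge5$, and needs at least $2n-4$ globally defined pairs (Theorem \ref{thm:poly}). In all these bounds the port variables and the Hamiltonian may be arbitrary smooth functionals of the whole profile. As in the linear theory, we ask that the balance be a property of the constitutive relation, so that it holds along all paths of states and not only along the solutions of a particular dynamics.

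The closest earlier work lies outside port-Hamiltonian theory. In field theory, the boundary phase space is obtained by dividing the boundary data by the kernel of a closed two-form, provided the quotient is a manifold \cite{KT79,CMR12}. It is classical that an irrational flow on a torus can prevent this. In fluid mechanics, a representation $dh+\sum f_i\,dg_i$ of a one-form is called a Clebsch representation. Yoshida \cite{Yos09} has shown that $N-1$ pairs suffice in $N$ variables, and Graham and Henyey \cite{GH00} have shown that a single pair may fail to exist near a zero of the vorticity in $\R^3$. Both obstructions show that the number of pairs suggested by the rank can be insufficient. Our task is to exclude \emph{every} number below $2n$, for forms of small rank that come from a nonnegative energy. The methods that we borrow for this purpose are credited where they are used.

Section \ref{sec:reminder} collects the linear theory and three auxiliary facts. Section \ref{sec:ports} defines energy ports for nonlinear relations, settles the convex case and introduces a class of rods with internal variables. The local lower bound is proved in Section \ref{sec:local}, and the bounds at constant rank in Section \ref{sec:global}.

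\section{Reminder on Stokes-Lagrange subspaces, two-forms and critical values}\label{sec:reminder}

Throughout, \emph{smooth} means $C^\infty$, the spatial domain is $[a,b]\ni z$, and $\T^m=\R^m/\Z^m$.

In \cite{MS23} the energy variables $x$ and the co-energy variables $e$ are given by $x=P(\partial_z)\xi$ and $e=S(\partial_z)\xi$, where $P$ and $S$ are $n\times n$ polynomial matrices. The pair is \emph{maximally reciprocal} if $S^\top(-s)P(s)=P^\top(-s)S(s)$ and $\ker P(s)\cap\ker S(s)=\{0\}$ for all $s\in\mathbb{C}$. In that case
\begin{equation}\label{eq:Psi}
S^\top(\zeta)P(\eta)-P^\top(\zeta)S(\eta)=(\zeta+\eta)\bar\Psi(\zeta,\eta),
\end{equation}
where the coefficient matrix of $\bar\Psi$ is skew-symmetric, of rank $2p$ say. A minimal factorization of $\bar\Psi$ gives port variables $\chi_\partial,\varepsilon_\partial\in\R^p$ at each end, and a quadratic functional $\Ham$ such that
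\begin{equation}\label{eq:linearbalance}
\frac{d\Ham}{dt}=\int_a^b e^\top\frac{\partial x}{\partial t}\,dz-\Big[\varepsilon_\partial^\top\frac{d\chi_\partial}{dt}\Big]_a^b
\end{equation}
along every smooth path $\xi(t,\cdot)$. The dynamics enters only afterwards, when a Stokes-Dirac structure turns the integral into a product of power port variables.

We shall need three further facts. The first is linear algebra.

\begin{lemma}\label{lem:rank}
Let $\phi$ be a smooth map from $\R^N$ to a symplectic manifold $(B,\omega_B)$ of dimension $2Q$, and let $\omega=\phi^*\omega_B$. At a point where $\omega$ has rank $2r$, one has $\dim d\phi(\ker\omega)\le Q-r$. In particular $Q\ge r$.
\end{lemma}

\begin{proof}
Let $E$ be the image of $d\phi$ and $E_0=d\phi(\ker\omega)$. Since $\ker d\phi\subset\ker\omega$, we have $\dim E=\dim E_0+2r$. Since $E_0$ is $\omega_B$-orthogonal to $E$, we have $\dim E_0+\dim E\le 2Q$.
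\end{proof}

The second is Yomdin's quantitative form of Sard's theorem, in the case of scalar functions.

\begin{proposition}[\cite{Yom83}]\label{prop:yomdin}
Let $g:\R^m\to\R$ be smooth and let $\Sigma$ be the set of its critical points in a fixed ball. For every $\epsilon>0$ there is a constant $C$ such that, for all $0<\delta<1$, the set $g(\Sigma)$ can be covered by at most $C\delta^{-\epsilon}$ intervals of length $\delta$.
\end{proposition}

The third is Liouville's inequality. For $k\ge2$,
\begin{equation}\label{eq:liouville}
c=\big(1,2^{1/k},\dots,2^{(k-1)/k}\big)^\top\quad\text{satisfies}\quad |c^\top w|\ge(2\|w\|_1)^{1-k}\quad\text{for all } w\in\Z^k\setminus\{0\}.
\end{equation}
Indeed, $c^\top w$ is a nonzero algebraic integer in $\mathbb{Q}(2^{1/k})$. Its $k$ conjugates have modulus at most $2\|w\|_1$, and their product is a nonzero integer.

\section{Energy ports of nonlinear reciprocal operators and motivating examples}\label{sec:ports}

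We first define energy ports in a way that places as few restrictions on them as possible. We then treat convex densities, and finally describe the class of models in which the lower bounds will be found.

\subsection{Definition}

Let $\X=C^\infty([a,b],\R^n)$, with its usual topology; its elements are called \emph{profiles}. A \emph{density} is a smooth function $W(u,v)$ on $\R^n\times\R^n$. It defines the functional $\Ham_W(u)=\int_a^bW(u,u_z)\,dz$ and the constitutive relation
\begin{equation}\label{eq:law}
x=u,\qquad e=\mathcal{S}_W(u):=W_u(u,u_z)-\frac{d}{dz}W_v(u,u_z).
\end{equation}
On $\R^{2n}$ we set
\[
\theta_W=\sum_{j=1}^nW_{v_j}\,du_j,\qquad \omega_W=d\theta_W,\qquad p(W)=\tfrac12\max_{\R^{2n}}\rank\omega_W .
\]
We write $\theta_a,\omega_a$ for the pull-backs of these forms by $u\mapsto(u(a),u_z(a))$, and similarly at $b$. Integration by parts gives
\begin{equation}\label{eq:firstvar}
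d\Ham_W(\delta u)=\int_a^be^\top\delta u\,dz+(\theta_b-\theta_a)(\delta u).
\end{equation}
Taking the exterior derivative, we obtain for any two variations of a profile
\[
\int_a^b\big(\delta_1e^\top\delta_2x-\delta_2e^\top\delta_1x\big)\,dz=-(\omega_b-\omega_a)(\delta_1u,\delta_2u).
\]
Thus every linearization of \eqref{eq:law} is reciprocal, and $\omega_W$ is its \emph{boundary form}, up to sign. If $W$ is a quadratic form, then \eqref{eq:law} is a maximally reciprocal operator with $P=I_n$, and $p(W)$ is the integer $p$ associated with \eqref{eq:Psi}.

\begin{definition}[Energy ports]\label{def:ports}
Let $\U\subset\X$ be open. A functional on $\U$ is \emph{smooth} if it is smooth on the intersection of $\U$ with every finite-dimensional subspace of $\X$. A \emph{system of $Q$ energy ports} on $\U$ consists of smooth functionals $\Ham:\U\to\R$ and $\chi,\varepsilon:\U\to\R^Q$ such that
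\begin{equation}\label{eq:balance}
\frac{d\Ham}{dt}=\int_a^be^\top\frac{\partial x}{\partial t}\,dz+\varepsilon^\top\frac{d\chi}{dt}
\end{equation}
along every smooth path in $\U$ that lies in a finite-dimensional subspace. The least possible $Q$ is denoted by $Q(W,\U)$.
\end{definition}

A port is here a pair $(\chi_i,\varepsilon_i)$, and $Q$ counts the ports of both ends together. So \eqref{eq:linearbalance} has $Q=2p$, the signs being absorbed in $\varepsilon$. The port variables may involve derivatives of any order, mix the two ends or depend on the interior of the profile, and $\Ham$ need not equal $\Ham_W$.

\begin{definition}[Stokes-Lagrange submanifold]
Given a system of energy ports and $u\in\U$, let $L_u\subset\X^2\times\R^{2Q}$ be the space of first variations $(\delta x,\delta e,\delta\chi,\delta\varepsilon)$ at $u$, where $\delta u$ ranges over $\X$. The system is \emph{Lagrangian at $u$} if $L_u$ equals its orthogonal for the alternate form
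\begin{equation}\label{eq:alternate}
\int_a^b\big(\delta_1e^\top\delta_2x-\delta_2e^\top\delta_1x\big)\,dz+\delta_1\varepsilon^\top\delta_2\chi-\delta_2\varepsilon^\top\delta_1\chi .
\end{equation}
If this holds at every $u\in\U$, the set of values of $(x,e,\chi,\varepsilon)$ is a \emph{Stokes-Lagrange submanifold} over $\U$.
\end{definition}

\begin{proposition}\label{prop:basic}
Let $W$ be a density.
\begin{enumerate}
\item Smooth functionals $\Ham,\chi,\varepsilon$ form a system of energy ports if and only if $h=\Ham_W-\Ham$ satisfies
\begin{equation}\label{eq:clebsch}
\theta_b-\theta_a=dh+\sum_{i=1}^Q\varepsilon_i\,d\chi_i .
\end{equation}
\item One has $2p(W)\le Q(W,\X)\le 2n$.
\item A system of $Q$ energy ports is Lagrangian at $u$ if and only if $2Q=\rank\omega_a+\rank\omega_b$ at $u$. Hence, if $Q(W,\U)>2p(W)$, no system of energy ports on $\U$ is Lagrangian at any profile.
\end{enumerate}
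\end{proposition}

\begin{proof}
The first statement follows by comparing \eqref{eq:balance} with \eqref{eq:firstvar}. It implies
\begin{equation}\label{eq:twoform}
\omega_b-\omega_a=\sum_{i=1}^Qd\varepsilon_i\wedge d\chi_i .
\end{equation}
The end data $(u(a),u_z(a),u(b),u_z(b))$ are linear coordinates on the subspace $\X_3\cong\R^{4n}$ of polynomial profiles of degree at most three. So the rank of $\omega_b-\omega_a$ is $\rank\omega_a+\rank\omega_b$, and it attains $4p(W)$ on $\X_3$. Lemma \ref{lem:rank} gives the lower bound in (2). The upper bound is \eqref{eq:clebsch} with $h=0$ and $\chi=(u(a),u(b))$.

For (3), let $E\subset\R^{2Q}$ be the image of $\delta u\mapsto(\delta\chi,\delta\varepsilon)$. By \eqref{eq:twoform}, the rank condition is equivalent to $E=\R^{2Q}$. Suppose that the system is Lagrangian at $u$, and let $\beta$ be symplectically orthogonal to $E$. Then $(0,0,\beta)$ is orthogonal to $L_u$ and so belongs to $L_u$. As $\delta x=\delta u$, this forces $\beta=0$. Hence $E=\R^{2Q}$.

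Conversely, let $E=\R^{2Q}$. The exterior derivative of \eqref{eq:balance} shows that $L_u$ is isotropic. Any vector orthogonal to $L_u$ is congruent modulo $L_u$ to one of the form $(0,\tilde e,\beta)$. A variation $\delta u$ supported in the interior lies in the kernel of \eqref{eq:twoform}, so it has $(\delta\chi,\delta\varepsilon)=0$. Testing against such variations gives $\tilde e=0$. Testing against all variations then gives $\beta=0$.
\end{proof}

Our lower bounds will use only the restriction of \eqref{eq:clebsch} to $\X_3$.

\begin{note}\label{note:implicit}
Exchanging $x$ and $e$ gives the relation $e=\xi$, $x=\mathcal{S}_W(\xi)$, in which the energy is defined implicitly. For $n=1$ and $W=(u^2+\mu v^2)/(2T)$, this is the non-local elasticity relation studied in \cite{MS23}. The substitution $(\Ham,\chi,\varepsilon)\mapsto(\int_a^be^\top x\,dz-\Ham,\chi,-\varepsilon)$ exchanges the port systems of the two relations, and \eqref{eq:alternate} only changes sign. All results below therefore hold for these implicit relations as well.
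\end{note}

\subsection{Convex densities}

\begin{proposition}\label{prop:convex}
If $W$ is convex on $\R^{2n}$, then $Q(W,\X)=2p(W)$. If moreover $\omega_W$ has constant rank, there is a Stokes-Lagrange submanifold over $\X$.
\end{proposition}

\begin{proof}
The subspace $\{du=0\}$ is isotropic for $\omega_W$, and $(0,w)\in\ker\omega_W$ if and only if $W_{vv}w=0$. Hence $\rank W_{vv}\le p(W)$ everywhere.

Let $f=W(0,\cdot)$, and let $g_0+Y$ be the affine hull of the range of $\nabla f$, where $Y$ is a subspace. This range lies between the domain of the convex conjugate $f^*$ and the relative interior of that domain \cite[Theorems 23.4 and 23.5]{Roc70}. So it has interior points in $g_0+Y$, and Sard's theorem gives $\dim Y\le p(W)$.

For $w\in Y^\perp$, all $t\in\R$ and all $(u,v)$, convexity yields
\[
W(0,0)+t\,g_0^\top w=W(0,tw)\ge W(u,v)-W_u(u,v)^\top u+W_v(u,v)^\top(tw-v).
\]
Both sides are affine in $t$, so their slopes agree. Thus $W_v-g_0$ takes its values in $Y$. With an orthonormal basis $(y_i)$ of $Y$,
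\[
\theta_W=d(g_0^\top u)+\sum_{i=1}^{\dim Y}y_i^\top(W_v-g_0)\;d(y_i^\top u).
\]
Both claims now follow from Proposition \ref{prop:basic}.
\end{proof}

\subsection{Motivating example: rods with internal variables}

The elastic rod of \cite{MS23} has, with unit constants, the potential energy density $\frac12u^2+\frac12u_z^2$. Its analogue with $n$ fields and a state-dependent stiffness matrix is
\begin{equation}\label{eq:rod}
W(u,v)=\tfrac12|u|^2+\tfrac12v^\top G(u)\,v,\qquad G(u)=G(u)^\top\ge0 .
\end{equation}
This density is nonnegative and convex in $v$, and the rest state $u=0$ is the only profile of zero energy. We omit the momenta, since the kinetic energy contributes nothing to $\theta_W$. The kernel of $G(u)$ consists of the internal directions, in which a gradient costs no energy. If $G$ is constant of rank $p$, the model is linear and has $2p$ ports. Locally, the same is true under an integrability condition.

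\begin{proposition}\label{prop:rod}
Suppose that, on an open set $O\subset\R^n$, the matrix $G$ has constant rank $p$ and the distribution $\ker G$ is integrable. Then $\omega_W$ has rank $2p$ on $O\times\R^n$. At a point $(u,0)$ with $u\in O$, a vector $(w,0)$ lies in $\ker\omega_W$ if and only if $G(u)w=0$. Moreover, every profile with $u(a),u(b)\in O$ has a neighbourhood over which there is a Stokes-Lagrange submanifold with $2p$ ports.
\end{proposition}

\begin{proof}
Locally $\ker G=\ker D\varphi$ for a submersion $\varphi$ to $\R^p$. So $G=D\varphi^\top\Gamma D\varphi$ with $\Gamma(u)>0$, and $\theta_W=\pi^\top d\varphi$ with $\pi=\Gamma D\varphi\,v$. The map $(\varphi,\pi)$ is a submersion to $\R^{2p}$. Hence $\omega_W=\sum d\pi_i\wedge d\varphi_i$ has rank $2p$ and kernel $\ker d\varphi\cap\ker d\pi$. At $v=0$ one has $d\pi(w,0)=0$, which gives the second claim. The last claim follows from Proposition \ref{prop:basic}, with the values of $(\varphi,\pm\pi)$ at the two ends as port variables.
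\end{proof}

\subsection{Summary}

The number of energy ports on $\X$ lies between $2p(W)$ and $2n$, and a Stokes-Lagrange submanifold can exist only if the lower value is attained. It is attained for convex densities. We shall now see that the rods \eqref{eq:rod} can require the upper value.

\section{Polynomial densities: a local lower bound}\label{sec:local}

\subsection{Clebsch representations of logarithmic forms}

We begin with a statement on formal power series. Its proof combines a residue argument, in the spirit of Ax \cite{Ax71}, with the counting of leading exponents familiar from Newton-Okounkov bodies \cite{KK12}.

\begin{lemma}\label{lem:formal}
Let $\alpha_1,\dots,\alpha_m\in\Z_{\ge0}^N$ be linearly independent, where $m\ge1$, and let $\gamma_1,\dots,\gamma_m\in\R^N$. Assume that no nonzero integer vector is orthogonal to all the $\alpha_\nu$ and $\gamma_\nu$. Put $M_\nu=y^{\alpha_\nu}$ and $\eta_\nu=\sum_j\gamma_{\nu j}\,dy_j/y_j$. If
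\begin{equation}\label{eq:formal}
\sum_{\nu=1}^mM_\nu\eta_\nu=dh+\sum_{i=1}^Qf_i\,dg_i
\end{equation}
with $h,f_i,g_i\in\R[[y_1,\dots,y_N]]$, then $Q\ge N-m$.
\end{lemma}

\begin{proof}
\emph{Step 1: residues.} Fix $\varpi\in\R^N$ with positive entries that are linearly independent over $\mathbb{Q}$, and call $\varpi^\top\kappa$ the weight of $y^\kappa$, for $\kappa\in\Z^N$. Let $\mathbb{L}$ be the set of real formal series in these monomials that have only finitely many terms of weight below any given bound. A nonzero $F\in\mathbb{L}$ has a unique term of least weight. We call its exponent $\kappa$ the \emph{leading exponent} of $F$ and denote its weight by $\ord F$; we put $\ord0=\infty$. Then $F$ is a constant multiple of $y^\kappa(1+R)$ with $\ord R>0$. The series for $(1+R)^{-1}$ and $\log(1+R)$ define elements of $\mathbb{L}$. So $\mathbb{L}$ is a field containing $\R[[y]]$.

The derivations $\partial_j=y_j\,\partial/\partial y_j$ act termwise on $\mathbb{L}$ and do not decrease $\ord$. We use differential forms over $\mathbb{L}$ in the basis $dy_j/y_j$, with $dF=\sum_j\partial_jF\,dy_j/y_j$. For $F$ as above,
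\begin{equation}\label{eq:dlog}
\frac{dF}{F}=\sum_j\kappa_j\frac{dy_j}{y_j}+d\log(1+R).
\end{equation}
The \emph{residue} of an $N$-form $F\,\frac{dy_1}{y_1}\wedge\dots\wedge\frac{dy_N}{y_N}$ is the constant term of $F$. Exact $N$-forms have residue zero, since no $\partial_jF$ has a constant term.

\emph{Step 2: independent leading exponents.} Suppose that $Q+m\le N-1$. The forms $dM_\nu$ are independent over $\mathbb{L}$. By adjoining to the $M_\nu$ some of the $g_i$ and then some of the coordinates, we obtain $H_1,\dots,H_{N-1}\in\R[[y]]$ whose differentials are independent over $\mathbb{L}$ and span a space containing every $dg_i$.

There are then $\mathbb{L}$-linear combinations $D_1,\dots,D_{N-1}$ of the $\partial_j$ such that $D_iH_l$ is $1$ for $i=l$ and $0$ otherwise. For some $C\ge0$ they satisfy $\ord D_iF\ge\ord F-C$ for all $F\in\mathbb{L}$. Let $\Pi$ be a nonzero real polynomial in $N-1$ variables, of degree at most $d$. The $D_i$ act on $\Pi(H)$ by partial differentiation of $\Pi$. So a product of at most $d$ of them turns $\Pi(H)$ into a nonzero constant. Consequently
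\[
\Pi(H)\ne0\qquad\text{and}\qquad\ord\Pi(H)\le Cd .
\]
The real vector space $\{\Pi(H):\deg\Pi\le d\}$ therefore has dimension $\binom{d+N-1}{N-1}$. By Gaussian elimination, its nonzero elements have that many distinct leading exponents. These all lie in $\{\kappa\in\Z^N_{\ge0}:\varpi^\top\kappa\le Cd\}$, a set that meets a fixed subspace of dimension $N-2$ in only $O(d^{N-2})$ points.

Letting $d\to\infty$, we conclude that the leading exponents of the elements of $\R[H]$ span a space of dimension at least $N-1$. As the $M_\nu$ belong to $\R[H]$, we may choose $F_1,\dots,F_{N-1}\in\R[H]$ with linearly independent leading exponents $\kappa^1,\dots,\kappa^{N-1}$ and with $F_\nu=M_\nu$ for $\nu\le m$.

\emph{Step 3: conclusion.} The closed form
\[
\Omega=\frac{dF_1}{F_1}\wedge\dots\wedge\frac{dF_{N-1}}{F_{N-1}}
\]
is a multiple of $dH_1\wedge\dots\wedge dH_{N-1}$. Hence $dg_i\wedge\Omega=0$ and $dM_\nu\wedge\Omega=0$. Fix $\mu\le m$. Taking the exterior product of \eqref{eq:formal} with $\Omega/M_\mu$ gives
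\[
\eta_\mu\wedge\Omega+\sum_{\nu\ne\mu}\frac{M_\nu}{M_\mu}\,\eta_\nu\wedge\Omega=d\Big(\frac{h}{M_\mu}\,\Omega\Big).
\]
Each term of the sum is exact, because it is the product of closed forms with
\[
\frac{M_\nu}{M_\mu}\,\frac{dM_\nu}{M_\nu}\wedge\frac{dM_\mu}{M_\mu}=d\Big(\frac{M_\nu}{M_\mu}\Big)\wedge\frac{dM_\mu}{M_\mu}.
\]
So $\eta_\mu\wedge\Omega$ is exact, and \eqref{eq:dlog} yields
\[
0=\Res(\eta_\mu\wedge\Omega)=\det(\gamma_\mu,\kappa^1,\dots,\kappa^{N-1}).
\]
The hyperplane spanned by the $\kappa^i$ thus contains every $\gamma_\mu$, and it contains every $\alpha_\mu=\kappa^\mu$. It has a nonzero integer normal vector, which contradicts the assumption.
\end{proof}

\subsection{Rods with a prescribed number of ports}

\begin{thm}\label{thm:local}
Let $1\le p\le q\le n$ and $k=q-p+1$, and let $c_1,\dots,c_k\in\R$ be linearly independent over $\mathbb{Q}$. The nonnegative polynomial density
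\begin{equation}\label{eq:Wlocal}
W(u,v)=\frac12|u|^2+\frac12\Big(\sum_{j=1}^kc_jv_j\prod_{i\le k,\ i\ne j}u_i\Big)^2+\frac12\sum_{j=k+1}^qv_j^2
\end{equation}
has $p(W)=p$, and $Q(W,\U)=2q$ for every open neighbourhood $\U$ of the rest state. If $q>p$, no system of energy ports on such a $\U$ is Lagrangian at any profile.
\end{thm}

\begin{proof}
The density has the form \eqref{eq:rod}. Where $u_1\cdots u_k\ne0$, the kernel of $G$ is the common kernel of the differentials of the $p$ independent functions $\sum_{j\le k}c_j\log|u_j|$ and $u_{k+1},\dots,u_q$. By Proposition \ref{prop:rod}, $\omega_W$ has rank $2p$ on a dense set. So its rank is at most $2p$ everywhere, and $p(W)=p$. Since $\theta_W$ involves only $du_1,\dots,du_q$, we have $Q(W,\U)\le2q$.

Consider a system of $Q$ ports on $\U$. Equation \eqref{eq:clebsch} holds near the origin of $\X_3\cong\R^{4n}$. At each end, keep the variables $u_1,\dots,u_q$, introduce $p$ new variables $t_1,t_{k+1},\dots,t_q$, and substitute
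\[
v_1=t_1u_1/c_1,\qquad v_j=t_ju_j\quad(k<j\le q),
\]
all other coordinates being set to zero. This pulls $\theta_W$ back to
\[
t_1(u_1\cdots u_k)^2\sum_{j=1}^kc_j\frac{du_j}{u_j}+\sum_{j=k+1}^qt_ju_j^2\,\frac{du_j}{u_j}.
\]
Taking Taylor series at the origin, we obtain from \eqref{eq:clebsch} an identity \eqref{eq:formal} with $N=2(q+p)$ and $m=2p$. The sign at the end $a$ is absorbed in the vectors $\gamma_\nu$.

The exponents $\alpha_\nu$ are independent, since each monomial has its own $t$-variable. An integer vector orthogonal to all $\gamma_\nu$ has vanishing $u$-components, by the independence of the $c_j$ over $\mathbb{Q}$. If it is also orthogonal to all $\alpha_\nu$, its $t$-components vanish too. Lemma \ref{lem:formal} therefore gives $Q\ge N-m=2q$. The last assertion is Proposition \ref{prop:basic}(3).
\end{proof}

For $p\ge1$, every even number allowed by Proposition \ref{prop:basic}(2) thus occurs.

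\begin{example}
Take $p=1$ and $q=n$, so that the energy is
\[
\Ham_W(u)=\frac12\int_a^b\Big(|u|^2+(u_1\cdots u_n)^2\Big(\sum_{j=1}^n\frac{c_j}{u_j}\frac{\partial u_j}{\partial z}\Big)^2\Big)dz .
\]
If all $c_j=1$, the second term is the square of $\partial_z(u_1\cdots u_n)$. One port at each end then suffices, formed by the generalized displacement $u_1\cdots u_n$ and its derivative. For almost every $c$, and hence for vectors arbitrarily close to $(1,\dots,1)$, the model needs $2n$ ports. Yet each of its linearizations still has at most one port at each end.
\end{example}

\section{Densities of constant rank: a global lower bound}\label{sec:global}

For $q>p$, the rank of the boundary form of \eqref{eq:Wlocal} drops at the rest state. One might hope that a constant rank assumption restores the linear count, as it does locally by Proposition \ref{prop:rod}. We shall show that it does not.

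\subsection{Tori in the space of boundary data}

The last step of the following proof is the cup-length argument of Lusternik-Schnirelmann theory, written with differential forms.

\begin{lemma}\label{lem:torus}
Let $\phi$ be a smooth map from $\R^N$ to a symplectic manifold $(B,\omega_B)$ of dimension $2Q$, such that $\omega=\phi^*\omega_B$ has constant rank $2r$. Let $\iota:\T^m\to\R^N$ be smooth, and let $\Lambda:\R^m\to\R^{m-\ell}$ be linear and surjective. Assume that
\begin{enumerate}
\item at every point of $\T^m$, one has $d\iota(w)\in\ker\omega$ if and only if $\Lambda w=0$;
\item there are $C_0,\tau>0$ with $|\Lambda w|\ge C_0|w|^{-\tau}$ for all $w\in\Z^m\setminus\{0\}$.
\end{enumerate}
Then $Q\ge r+\ell$.
\end{lemma}

\begin{proof}
Embed $B$ in some $\R^K$ and let $\psi=\phi\circ\iota:\T^m\to\R^K$. Denote the projection by $\Pi:\R^m\to\T^m$, and identify functions on $\T^m$ with periodic functions on $\R^m$. In the first three steps we fix $y\in\R^K$ and study the closed periodic set $F=\Pi^{-1}(\psi^{-1}(y))$.

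\emph{Step 1: the set $\Lambda(F)$ is small.} Consider the bundle map $V\mapsto\omega(V,d\iota\,\cdot)$ from $\iota^*T\R^N$ to $T^*\T^m$. By (1), its image at each point is the annihilator of $\ker\Lambda$, so it has constant rank. For each component $\lambda$ of $\Lambda$, there is thus a smooth section $V$ with
\[
d\lambda=\omega(V,d\iota\,\cdot)=\omega_B(d\phi\,V,d\psi\,\cdot)=\sum_{i=1}^KA_i\,d\psi_i,
\]
where the $A_i$ are smooth functions on $\T^m$. The function $g=\lambda-\sum_iA_i(\psi_i-y_i)$ on $\R^m$ has differential $-\sum_i(\psi_i-y_i)\,dA_i$. Hence $F$ consists of critical points of $g$, and $g=\lambda$ on $F$.

Proposition \ref{prop:yomdin} now has two consequences. First, $\lambda(F)$ has measure zero for each $\lambda$, so $\Lambda$ is constant on every connected component of $F$. Second, for every $\epsilon>0$, a $\delta$-separated subset of $\Lambda(F\cap[0,1]^m)$ has $O(\delta^{-\epsilon})$ elements as $\delta\to0$.

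\emph{Step 2: the components of $F$ are compact.} Suppose that a component $Z$ is unbounded, and let $\Lambda_0$ be the value of $\Lambda$ on $Z$. By connectedness, $Z$ contains a point of maximum norm $2j$ for every integer $j\ge j_0$. These points lie in distinct cubes $w_j+[0,1]^m$, with $w_j\in\Z^m$ and $\|w_j\|_\infty\le2j+1$. By periodicity,
\[
\Lambda_0-\Lambda w_j\in\Lambda(F\cap[0,1]^m).
\]
By (2), those of these values with $j_0\le j\le J$ are separated by a constant multiple of $J^{-\tau}$. Step 1 gives $J-j_0=O(J^{\tau\epsilon})$, which is false for $\epsilon<1/\tau$.

\emph{Step 3: $\Pi$ has a smooth section near $\psi^{-1}(y)$.} A component $Z$ of $F$ is disjoint from its nonzero integer translates, since otherwise it would equal one of them and be unbounded. As $Z$ is compact, $\Pi$ is injective on an open neighbourhood $O_Z$ of $Z$. In a locally compact Hausdorff space, a compact component has a basis of compact open neighbourhoods (the \v{S}ura-Bura theorem). So $Z$ lies in a compact set $F_Z\subset F\cap O_Z$ that is open in $F$.

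The sets $\Pi(F_Z)$ are compact and open in $\psi^{-1}(y)$, and finitely many of them cover it. Taking differences, we partition $\psi^{-1}(y)$ into finitely many compact sets, each contained in some $\Pi(O_Z)$. These sets have disjoint open neighbourhoods, on each of which $\Pi$ has a smooth section. This proves the claim.

\emph{Step 4: conclusion.} By Step 3 and compactness, $\psi(\T^m)$ is covered by finitely many open sets $O_\nu\subset\R^K$ such that $\Pi$ has a smooth section $\vartheta^\nu$ over $\psi^{-1}(O_\nu)$. Choose $\rho_\nu\in C_c^\infty(O_\nu)$ with $\sum_\nu\rho_\nu=1$ on $\psi(\T^m)$. The functions $h_j=\sum_\nu(\rho_\nu\circ\psi)\,\vartheta^\nu_j$ are smooth on $\T^m$, and the standard one-forms $d\vartheta_j$ of the torus satisfy
\[
d\vartheta_j-dh_j=-\sum_\nu\vartheta_j^\nu\,d(\rho_\nu\circ\psi),\qquad j=1,\dots,m .
\]
These $m$ forms vanish on $\ker d\psi$. By Stokes' theorem their exterior product has integral $1$, so $d\psi$ is injective at some point. There it maps the $\ell$-dimensional space $\ker\Lambda$ injectively into $d\phi(\ker\omega)$. Lemma \ref{lem:rank} gives $\ell\le Q-r$.
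\end{proof}

\begin{corr}\label{cor:torus}
Let $W$ have the form \eqref{eq:rod}, where $G$ has constant rank $p$ on $\R^n$ and $\ker G$ is integrable. Let $k\ge2$ and let $c$ be as in \eqref{eq:liouville}. Suppose that there is a smooth map $\iota_0:\T^k\to\R^n$ such that, at every point, $d\iota_0(w)\in\ker G$ if and only if $c^\top w=0$. Then
\[
Q(W,\X)\ge2(p+k-1).
\]
\end{corr}

\begin{proof}
Given a system of $Q$ ports, let $\phi$ be the restriction of $(\chi,\varepsilon)$ to $\X_3\cong\R^{4n}$. By \eqref{eq:twoform} and Proposition \ref{prop:rod}, $\phi$ pulls the standard symplectic form back to $\omega_b-\omega_a$, which has constant rank $4p$. Put
\[
\iota(\vartheta,\vartheta')=(\iota_0(\vartheta),0,\iota_0(\vartheta'),0),\qquad\Lambda(w,w')=(c^\top w,c^\top w').
\]
Condition (1) of Lemma \ref{lem:torus} holds by Proposition \ref{prop:rod}, and condition (2) by \eqref{eq:liouville}. The lemma applies with $r=2p$ and $\ell=2(k-1)$.
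\end{proof}

\subsection{Rods that are linear outside a compact set}

We insert such a torus into a linear model by a variant of Wilson's plug \cite{Wil66}.

\begin{thm}\label{thm:global}
Let $2\le p<n$. There is a smooth family $G(u)$ of orthogonal projections of rank $p$, equal to a fixed projection outside a compact subset of $\R^n\setminus\{0\}$, for which the density \eqref{eq:rod} has the following properties.
\begin{enumerate}
\item The form $\omega_W$ has rank $2p$ everywhere, and every profile has a neighbourhood over which there is a Stokes-Lagrange submanifold with $2p$ ports.
\item One has $Q(W,\X)=2n$. In particular, there is no Stokes-Lagrange submanifold over $\X$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $k=n-p+1$ and let $c$ be as in \eqref{eq:liouville}. Write $\R^n=\R^2\times\R^{p-2}\times\R^{k-1}$, with coordinates $(u_1,u_2)$ and $\zeta$ on the first two factors. We shall modify the distribution
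\begin{equation}\label{eq:flat}
d\zeta=0,\qquad du_1=du_2=0 .
\end{equation}

All angles are taken modulo $1$. On the annulus $1<|(u_1,u_2)|<3$, use the radius $2+r$ and the angle $\vartheta_2$. The space $\R^{k-1}$ contains an open set diffeomorphic to $\T^{k-2}\times(-1,1)$, obtained from an interval by repeated rotation. On it, use coordinates $(\vartheta_3,\dots,\vartheta_k,s)$. This identifies an open subset of $\R^n\setminus\{0\}$ with $D\times\T^{k-1}$, where
\[
D=(-1,1)^2\times\R^{p-2}\ni(r,s,\zeta).
\]
Let $(\varrho,\vartheta_1)$ be polar coordinates in the $(r,s)$-plane, and let $D'=\{\frac14<\varrho<\frac34,\ |\zeta|<1\}$. Choose $\beta\in C_c^\infty(D)$ with $\beta=1$ on $D'$. Choose $\gamma\in C_c^\infty(D')$, depending only on $(\varrho,\zeta)$, with $\gamma=1$ at $\varrho=\frac12$, $\zeta=0$.

Over $D\setminus\operatorname{supp}\gamma$, define a distribution of codimension $p$ by
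\begin{equation}\label{eq:outer}
d\zeta=0,\qquad dr=0,\qquad(1-\beta)\,d\vartheta_2+\beta\,ds=0,
\end{equation}
and over $D'$ by
\begin{equation}\label{eq:inner}
d\zeta=0,\qquad d\varrho=0,\qquad c_1\,d\vartheta_1+\gamma\sum_{j=2}^kc_j\,d\vartheta_j=0 .
\end{equation}
On the overlap, both reduce to $d\zeta=0$, $dr=ds=0$. Outside the compact set $\operatorname{supp}\beta\times\T^{k-1}$, the system \eqref{eq:outer} agrees with \eqref{eq:flat}. We thus obtain a smooth distribution on $\R^n$.

It is integrable. Indeed, on a level set of $(r,\zeta)$ the last form in \eqref{eq:outer} involves only the two variables $s$ and $\vartheta_2$. On a level set of $(\varrho,\zeta)$ the last form in \eqref{eq:inner} is closed.

Let $G(u)$ be the orthogonal projection whose kernel is this distribution. Property (1) is Proposition \ref{prop:rod}. The torus $\{\varrho=\frac12,\ \zeta=0\}$ has the coordinates $\vartheta_1,\dots,\vartheta_k$, and its tangent vectors in $\ker G$ are those annihilated by $\sum_jc_j\,d\vartheta_j$. Corollary \ref{cor:torus} gives $Q(W,\X)\ge2(p+k-1)=2n$, and Proposition \ref{prop:basic} completes the proof.
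\end{proof}

\subsection{Polynomial densities of constant rank}

The preceding construction uses cut-off functions. The number of ports remains unbounded in terms of $p$ when the density is required to be both polynomial and of constant rank. We start with an explicit model in three fields.

\begin{example}
Let $n=3$ and $W=\frac12|u|^2+\frac12|X(u)\times v|^2$, where
\[
X(u)=(-u_2,\,u_1,\,0)+\sqrt2\,\big(u_1u_3,\ u_2u_3,\ \tfrac12(1+u_3^2-u_1^2-u_2^2)\big).
\]
The field $X$ is the stereographic image of the generator of the flow $(e^{it}z_1,e^{i\sqrt2t}z_2)$ on the unit sphere of $\mathbb{C}^2$, so it has no zeros. Hence $\ker G=\R X$ is a line field, and $\omega_W$ has constant rank $4$. On the image of the torus $|z_1|=|z_2|$, take the angles $2\pi\vartheta_1=\arg z_2$ and $2\pi\vartheta_2=-\arg z_1$. There the line field is the kernel of $d\vartheta_1+\sqrt2\,d\vartheta_2$. By Corollary \ref{cor:torus}, this rod needs six ports, although each of its linearizations has four.
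\end{example}

\begin{thm}\label{thm:poly}
For every $n\ge5$ there is a polynomial density of the form \eqref{eq:rod} such that $\omega_W$ has rank $4$ everywhere and $Q(W,\X)\ge2n-4$.
\end{thm}

\begin{proof}
Let $k=n-3$ and let $c$ be as in \eqref{eq:liouville}. Fix an open subset $\T^k\times(-1,1)\ni(\vartheta,s)$ of $\R^{k+1}$, and let $T_0=\{s=0\}$.

We first find polynomial maps $f_1,\dots,f_k:\R^{k+1}\to\mathbb{C}$ with three properties: zero is a regular value of each $f_j$; their zero sets are disjoint from each other and from $T_0$; and on $T_0$ the map $f_j$ is homotopic to $e^{2\pi i\vartheta_j}$ in $\mathbb{C}\setminus\{0\}$. Take $\beta\in C_c^\infty(-1,1)$ with $0\le\beta\le1$, $\beta(0)=1$ and $\beta'\ne0$ wherever $0<\beta<1$. The functions
\[
1+(j+1)\,\beta(s)\,e^{2\pi i\vartheta_j},\qquad j=1,\dots,k,
\]
extended by $1$ to the sphere $S^{k+1}=\R^{k+1}\cup\{\infty\}$, have the three properties. These properties are open in $C^1(S^{k+1})$, so they persist for close approximations by restrictions of polynomials on $\R^{k+2}$. In stereographic coordinates $w\in\R^{k+1}$, multiplication by a power of $1+|w|^2$ turns the approximations into the required polynomials.

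Put $I=\prod_j|f_j|^2$ and $\eta=\frac1{2\pi}\sum_jc_j\,d\arg f_j$. On the subset $\{I\ne0\}$ of $\R^n=\R^{k+1}\times\R^2\ni(w,y_1,y_2)$, define the closed forms
\[
\sigma_1=d(I+I^2y_1),\qquad\sigma_2=\eta+d(Iy_2),\qquad\sigma=\sigma_1\wedge\sigma_2 .
\]
The form $\sigma$ has rank $2$ there, since the coefficient of $dy_1\wedge dy_2$ is $I^3$. Expanding,
\[
\sigma=(1+2Iy_1)\,dI\wedge\eta+I\,dy_1\wedge(I\eta)+\sigma_1\wedge d(Iy_2).
\]
We have $|f_j|^2d\arg f_j=\operatorname{Im}(\bar f_j\,df_j)$ and $d|f_j|^2\wedge d\arg f_j=2\,d\operatorname{Re}f_j\wedge d\operatorname{Im}f_j$. Hence $I\eta$ and $dI\wedge\eta$ are polynomial, and $\sigma$ extends to a closed polynomial form on $\R^n$. At a zero of $f_j$, the only term that survives is
\[
\frac{c_j}{\pi}\Big(\prod_{l\ne j}|f_l|^2\Big)\,d\operatorname{Re}f_j\wedge d\operatorname{Im}f_j ,
\]
which has rank $2$. So $\sigma$ has rank $2$ everywhere. Being closed, it has an integrable kernel.

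Let $\Sigma(u)$ be the matrix of $\sigma$ and let $G=\Sigma^\top\Sigma$. Then $G$ is polynomial, of constant rank $2$, with $\ker G=\ker\sigma$. By Proposition \ref{prop:rod}, $\omega_W$ has rank $4$ everywhere.

On $T_0$ we have $\eta=\sum_jc_j\,d\vartheta_j+dg$ for a smooth function $g$. Lift $T_0$ to $\R^n$ by setting $y_1=(1-I)/I^2$ and $y_2=-g/I$. The resulting map $\iota_0$ satisfies $\iota_0^*\sigma_1=0$ and $\iota_0^*\sigma_2=\sum_jc_j\,d\vartheta_j$. Since $\ker\sigma=\ker\sigma_1\cap\ker\sigma_2$ along its image, Corollary \ref{cor:torus} gives $Q(W,\X)\ge2(k+1)=2n-4$.
\end{proof}

\begin{note}
Nothing is gained by letting the port variables take their values in a symplectic manifold $(B,\omega_B)$ of dimension $2Q$. The balance is then replaced by its consequence \eqref{eq:twoform}, namely that $\omega_b-\omega_a$ be the pull-back of $\omega_B$. Lemma \ref{lem:torus} covers this case, so the bounds of Theorems \ref{thm:global} and \ref{thm:poly} are unchanged. The same holds for Theorem \ref{thm:local}, because a Darboux chart and the Poincar\'e lemma restore \eqref{eq:clebsch} near the origin of $\X_3$.
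\end{note}

\section{Conclusions}

For linear maximally reciprocal operators, the number of energy boundary ports is determined by the rank of the boundary form. We have shown that this remains true for nonlinear relations derived from a convex first-order density. For nonnegative densities that are only convex in the gradient, the rank gives no upper bound at all. The $2n$ ports produced by integration by parts may all be necessary: near the rest state for a polynomial density with $p=1$, and globally at any constant rank with $2\le p<n$. This holds for both the explicit and the implicit form of the relation, and for arbitrary smooth port variables. A more general definition of the boundary operators is therefore not enough to extend Stokes-Lagrange subspaces to all nonlinear reciprocal operators. One has to restrict the class of energies, work locally at constant rank, or accept relations that are only isotropic.

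We have not determined the worst case for nonnegative densities of constant rank with $p=1$, nor whether $2n-4$ can be replaced by $2n$ in Theorem \ref{thm:poly}. Our arguments also do not cover balance equations that are required only along the solutions of one given dynamics. For densities of higher order, the largest possible number of ports in terms of $n$ and $p$ remains to be found.

\begin{thebibliography}{99}

\bibitem{Ax71} J.~Ax.
\newblock On Schanuel's conjectures.
\newblock {\em Annals of Mathematics}, 93:252--268, 1971.

\bibitem{BHLM24} A.~Bendimerad-Hohl, G.~Haine, L.~Lef\`evre, and D.~Matignon.
\newblock Stokes-Lagrange and Stokes-Dirac representations of $N$-dimensional port-Hamiltonian systems for modelling and control.
\newblock arXiv:2412.04499, 2024.

\bibitem{CMR12} A.S.~Cattaneo, P.~Mnev, and N.~Reshetikhin.
\newblock Classical and quantum Lagrangian field theories with boundary.
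\newblock arXiv:1207.0239, 2012.

\bibitem{GRY25} F.~Gay-Balmaz, \'A.~Rodr\'iguez Abella, and H.~Yoshimura.
\newblock Infinite-dimensional Lagrange-Dirac systems with boundary energy flow I: Foundations.
\newblock arXiv:2501.17551, 2025.

\bibitem{GPPS25} H.~Gernandt, F.~Philipp, T.~Preuster, and M.~Schaller.
\newblock Extension theory via boundary triplets for infinite-dimensional implicit port-Hamiltonian systems.
\newblock arXiv:2503.17874, 2025.

\bibitem{GH00} C.R.~Graham and F.S.~Henyey.
\newblock Clebsch representation near points where the vorticity vanishes.
\newblock {\em Physics of Fluids}, 12:744--746, 2000.

\bibitem{KK12} K.~Kaveh and A.G.~Khovanskii.
\newblock Newton-Okounkov bodies, semigroups of integral points, graded algebras and intersection theory.
\newblock {\em Annals of Mathematics}, 176:925--978, 2012.

\bibitem{KT79} J.~Kijowski and W.M.~Tulczyjew.
\newblock {\em A Symplectic Framework for Field Theories}.
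\newblock Lecture Notes in Physics 107, Springer, 1979.

\bibitem{LZM05} Y.~Le~Gorrec, H.~Zwart, and B.~Maschke.
\newblock Dirac structures and boundary control systems associated with skew-symmetric differential operators.
\newblock {\em SIAM Journal on Control and Optimization}, 44:1864--1892, 2005.

\bibitem{MS23} B.~Maschke and A.J.~van~der Schaft.
\newblock Linear boundary port-Hamiltonian systems with implicitly defined energy.
\newblock arXiv:2305.13772, 2023.

\bibitem{MeS26} V.~Mehrmann and A.J.~van~der Schaft.
\newblock Nonlinear differential-algebraic systems with dissipative port-Hamiltonian structure.
\newblock arXiv:2610.11455, 2026.

\bibitem{Roc70} R.T.~Rockafellar.
\newblock {\em Convex Analysis}.
\newblock Princeton University Press, 1970.

\bibitem{SM02} A.J.~van~der Schaft and B.~Maschke.
\newblock Hamiltonian formulation of distributed-parameter systems with boundary energy flow.
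\newblock {\em Journal of Geometry and Physics}, 42:166--194, 2002.

\bibitem{SM20} A.J.~van~der Schaft and B.~Maschke.
\newblock Dirac and Lagrange algebraic constraints in nonlinear port-Hamiltonian systems.
\newblock {\em Vietnam Journal of Mathematics}, 48:929--939, 2020.

\bibitem{SS18} M.~Sch\"oberl and K.~Schlacher.
\newblock On the extraction of the boundary conditions and the boundary ports in second-order field theories.
\newblock {\em Journal of Mathematical Physics}, 59:102902, 2018.

\bibitem{Wil66} F.W.~Wilson.
\newblock On the minimal sets of non-singular vector fields.
\newblock {\em Annals of Mathematics}, 84:529--536, 1966.

\bibitem{Yom83} Y.~Yomdin.
\newblock The geometry of critical and near-critical values of differentiable mappings.
\newblock {\em Mathematische Annalen}, 264:495--515, 1983.

\bibitem{Yos09} Z.~Yoshida.
\newblock Clebsch parameterization: basic properties and remarks on its applications.
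\newblock {\em Journal of Mathematical Physics}, 50:113101, 2009.

\end{thebibliography}

\end{document}
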